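# The Value of Non-Collusion in Differentially Private Vertical Federated Learning: Tight Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL) with a trusted server, each device learns only its own part of the model. Analyses such as that of DPZV nevertheless protect the messages to all devices jointly, so their error bounds grow with the total model dimension. We ask what accuracy is possible when privacy is required only against coalitions holding at most $b$ parameters. The error then has a bound independent of the total dimension, and we determine the best such bound for algorithms that access the losses through values and gradients. With $n$ records and privacy level $\epsilon$, the optimal excess risk is $\tilde\Theta((\sqrt b/n\epsilon)^{1/3})$ for Lipschitz convex losses and $\tilde\Theta((\sqrt b/n\epsilon)^{2/5})$ for smooth convex losses. For smooth non-convex losses, the optimal squared gradient norm is only $\Theta(1/\log(n\epsilon))$. These rates are tight for $b$ ranging from polylogarithmic to almost $(n\epsilon)^2$. The lower bounds use an objective that forces every good solution close to the cone spanned by the training records, yet reveals nothing about a record once it is removed.

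## I. Introduction

VFL trains a model whose features and parameters are divided among devices. A server holds the labels and sends each device the feedback needed to update its parameters. This feedback can expose labels and other devices' features, which motivates protecting it with differential privacy (DP).

Zhang et al. [1] propose DPZV, in which a trusted server returns one noisy scalar to one device per round. For smooth non-convex losses, they state a squared gradient bound proportional to $\sqrt d/n$ at a fixed privacy level, where $d$ is the total number of parameters. Such a bound is vacuous once $d$ exceeds $n^2$.

### A. Privacy Against Small Coalitions

The adversary in [1] controls only a small number of devices. The privacy analysis, however, composes over all rounds regardless of their recipient, and so pays for an adversary who controls every device. This leads to our question:

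> ***How much accuracy can private VFL gain from the assumption that only a few devices collude?***

### B. Summary of Contributions

Let $b$ be the number of parameters held by a coalition, $N=n\epsilon$, and $\rho=\sqrt b/N$. We establish the following dimension-free rates.

| Losses | Error measure | Optimal rate |
|---|---|---|
| Lipschitz, convex | excess risk | $\tilde\Theta(\rho^{1/3})$ |
| Smooth, convex | excess risk | $\tilde\Theta(\rho^{2/5})$ |
| Smooth, non-convex | squared gradient norm | $\Theta(1/\log N)$ |

- One aggregation procedure attains all three rates with $O(n\log n)$ gradient evaluations, for any number of devices (Sec. IV, V).
- Our main results are the matching lower bounds. They hold for every algorithm that uses polynomially many loss values and gradients, and hence for any private tuning of DPZV. The non-convex bound already applies at $d=\tilde O(N^2)$, where the guarantee of [1] ends (Sec. VI).
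- The logarithmic barrier needs $b\gtrsim\log N$. For constant $b$, we give a polynomial non-convex rate (Sec. V).

## II. Related Work

### A. Private Optimization and VFL

When the entire model must be private, the optimal convex excess risk is $\tilde\Theta(\min\{1,\sqrt d/N\})$ [2]. A lower bound of this order also holds for the gradient norm [3]. Private learning on vertically partitioned data is studied in [1], [4], and minimax rates for two-server linear regression appear in [5].

Privacy of each recipient's output, taken alone, is the *marginal* DP of Kannan et al. [6], introduced for exchange markets. Network DP [7] also protects individual views. We are not aware of minimax rates for optimization under such a constraint on groups of parameters.

The closest algorithmic work is on private prediction. Dwork and Feldman [8] use subsample-and-aggregate [9] to release one prediction with error $\alpha$, at a sample cost proportional to $\alpha^{-3}$. For convex regression, they improve this to $\alpha^{-2}$. Our convex upper bounds apply their averaging argument to parameters. Our lower bound shows that the analogous improvement is impossible here.

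### B. Lower-Bound Techniques

We use the correlation test of fingerprinting arguments [10], a Beta prior as in [11], and a randomly rotated chain in the spirit of [12]. The idea of a query that involves all users but hides an absent one appears, with encryption, in [13]. Menart and Nikolov [14] bound the number of gradients needed for private optimization. We instead bound the attainable error, and the hiding comes from the geometry of the loss.

## III. Preliminaries

### A. System Model

There are $M$ devices, each with parameters $w_m\in\mathbb R^p$, so $d=Mp$. Record $i$ defines the loss
$$f_i(w)=\mathcal L\big(h(w_1;\xi_{1,i}),\dots,h(w_M;\xi_{M,i});y_i\big),$$
and $F=\frac1n\sum_i f_i$. The server's function $\mathcal L$ is fixed. Any family of losses has this form, with identity embeddings and labels that index the losses. We consider three classes of differentiable functions on $\mathbb R^d$:

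- $\mathcal F_1$: convex and 1-Lipschitz.
- $\mathcal F_2$: convex, 1-Lipschitz and 1-smooth.
- $\mathcal F_{\rm nc}$: 1-Lipschitz and 1-smooth, with $f(0)-\inf f\le1$.

The error of an output $\hat w\in\mathbb R^d$ is $\mathbb E\|\nabla F(\hat w)\|^2$ for $\mathcal F_{\rm nc}$. For $\mathcal F_q$, $q\in\{1,2\}$, it is $\mathbb EF(\hat w)-\min_WF$, where
$$W=\{w:\|w_m\|\le M^{-1/2}\text{ for all }m\}.$$

A *$Q$-query algorithm* adaptively requests at most $Q$ pairs $(f_i(w),\nabla f_i(w))$ and has no other access to the data. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

### B. Differential Privacy

An algorithm is $(\epsilon,\delta)$-DP if $\mathbb P(E)\le e^\epsilon\mathbb P'(E)+\delta$ for every output event $E$, whenever $\mathbb P$ and $\mathbb P'$ arise from datasets differing in one record. We take $\epsilon,\delta\in(0,1]$.

**Definition III.1.** Let $s\le M$. An algorithm is *$(s,\epsilon,\delta)$-private* on a class of losses if $(\hat w_m)_{m\in A}$ is $(\epsilon,\delta)$-DP on that class for every set $A$ of at most $s$ devices. We write $b=sp$.

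A device knows its final parameters. Any protocol that protects the view of each coalition therefore satisfies this definition.

We use three standard facts [15].

1. Gaussian noise of standard deviation $C\Delta\sqrt{\log(2/\delta)}/\epsilon$ makes a statistic of $\ell_2$-sensitivity $\Delta$ $(\epsilon,\delta)$-DP.
2. For any $\delta'>0$, a composition of $k$ mechanisms, each $(\epsilon_0,\delta_0)$-DP, is $\big(\epsilon_0\sqrt{2k\log(1/\delta')}+k\epsilon_0(e^{\epsilon_0}-1),\,k\delta_0+\delta'\big)$-DP.
3. An $(\epsilon,\delta)$-DP algorithm is $(k\epsilon,ke^{k\epsilon}\delta)$-DP for changes of $k$ records.

### C. Challenges and Motivation

It is tempting to charge each DPZV device only for its own rounds. However, its feedback is evaluated at the other devices' parameters. These depend on the data through messages that the device never saw, so the objective can relay information from many devices to one. Our lower bounds quantify this effect.

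## IV. Methodology

Algorithm 1 keeps all intermediate iterates at the server. As in [1], the server is trusted and the uplink needs no protection. We assume that devices upload enough for the server to evaluate their embeddings. For embeddings affine in $w_m$, evaluations at $p+1$ fixed points suffice. In general, devices may have to send their features.

**Algorithm 1: Per-device aggregation with batch size $B$.**

1. Draw $K=\lfloor n/B\rfloor$ disjoint random ordered batches of $B$ records.
2. Train a model $w^{(k)}$ on each batch $k$, without noise.
3. Choose a radius $r_m$ for each device.
4. With $\sigma=C\sqrt{s\log(4/\delta)}/(K\epsilon)$ and independent noise, send device $m$
$$\hat w_m=\frac1K\sum_k{\rm clip}_{r_m}\big(w^{(k)}_m\big)+\mathcal N(0,\sigma^2r_m^2I_p).$$

Here ${\rm clip}_r$ is the projection onto the ball of radius $r$.

**Sampling.** Each batch generates $B$ indices sequentially. Every index that has already appeared is repeated with probability $1/n$. Otherwise, the next unused index of the batch is taken. Each batch thus yields an i.i.d. uniform sample from $[n]$ that touches only its own records.

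**Convex losses.** Step 2 runs averaged projected SGD on $W$, from $0$ with step $B^{-1/2}$. Step 3 sets $r_m=M^{-1/2}$.

**Non-convex losses.** Draw one $\tau$ uniformly from $\{0,\dots,T-1\}$. Step 2 runs $\tau$ steps of gradient descent on each sample's average loss $F_k$, from $0$ with unit step.

Step 3 uses a private histogram of scales, as in [16]. Set
$$\epsilon_0=c\epsilon/\sqrt{s\log(4/\delta)},\qquad \Gamma=1+\epsilon_0^{-1}\log(8s/\delta).$$
For each $l\in\mathbb Z$, count the indices $k$ with $\|w_m^{(k)}\|\in(2^{l-1},2^l]$. Add independent noise with density proportional to $e^{-\epsilon_0|z|}$ on $[-\Gamma,\Gamma]$. Set $r_m=2^{l+1}$ for the largest $l$ whose noisy count is at least $K/4$, and $r_m=0$ if there is none.

## V. Convergence Analysis

### A. Guarantees and Discussion

**Theorem V.1.** *Suppose $\bar\rho:=\rho\log^{3/2}(4s/\delta)\le c$. For suitable $B$ and $T$, Algorithm 1 is $(s,\epsilon,\delta)$-private, makes $O(n\log n)$ queries, and has error*
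$$O\big(\bar\rho^{\,q/(2q+1)}\big)\ \text{ on }\mathcal F_q,\qquad O\big(1/\log(1/\bar\rho)\big)\ \text{ on }\mathcal F_{\rm nc}.$$

**Discussion.** Neither bound involves $M$. In the convex case, the exponent balances the sampling error of one batch against the noise needed to hide that batch. In the non-convex case, averaging is useful only while the batch models remain close, which is guaranteed for logarithmically many steps.

Very small coalitions permit a different method.

**Proposition V.2.** *For $\theta\le1/2$ and $N\ge(\log(4M)/\theta)^{Cb}$, an $(s,\epsilon,0)$-private $n$-query algorithm has error $O(\theta^2)$ on $\mathcal F_{\rm nc}$.*

### B. Proof of the Upper Bounds

We first control the adaptive clipping step.

**Lemma V.3.** *Suppose $\Gamma\le K/16$. For any $y\in\mathbb R^p$, let $V=\frac1K\sum_k\|w_m^{(k)}-y\|^2$. Then $r_m^2\le C(\|y\|^2+V)$, and the clipped average is within $11\sqrt V$ of $y$.*

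*Proof.* A selected bin contains at least $3K/16$ vectors, each of norm at least $r_m/4$. This proves the first claim.

If $\|y\|^2\le100V$, the second claim follows from $\|{\rm clip}_r(x)-y\|\le\|x-y\|+\|y\|$. Otherwise, by Markov's inequality, at least $0.9K$ norms lie in $(2\|y\|/3,4\|y\|/3)$. This interval meets at most two bins, so one of them passes the threshold and $r_m\ge\|y\|$. Clipping then cannot increase distances to $y$. ∎

**Proof of Theorem V.1.** Take $B=\lceil\bar\rho^{-2q/(2q+1)}\rceil$ for $\mathcal F_q$. For $\mathcal F_{\rm nc}$, take $B=\lceil\bar\rho^{-1/2}\rceil$ and $T=\lceil\frac18\log_2(1/\bar\rho)\rceil$. Since $1/n\le\bar\rho\le c$, we have
$$B\le n,\qquad \Gamma\le Cn\bar\rho\le K/16,\qquad p\sigma^2\le C(\bar\rho B)^2.$$

*Privacy.* Fix the sampling randomness and $\tau$. One record affects at most one batch model. It therefore changes at most $2s$ of a coalition's counts, each by one. Each noisy count is $(\epsilon_0,\delta/(8s))$-DP, so the coalition's radii are $(\epsilon/2,\delta/2)$-DP by composition. Given the radii, the clipped averages divided by their nonzero radii have joint sensitivity at most $2\sqrt s/K$. The Gaussian noise accounts for the other half of the budget.

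*Convex losses.* The standard SGD bound gives $\mathbb EF(w^{(k)})-\min_WF\le B^{-1/2}$, and convexity transfers this to the average. The total noise is centered and has second moment $p\sigma^2$. By Lipschitz continuity for $q=1$, or smoothness for $q=2$, the error is at most
$$B^{-1/2}+C(\bar\rho B)^q=O\big(\bar\rho^{\,q/(2q+1)}\big).$$

*Non-convex losses.* Let $u_0=0$ and $u_{t+1}=u_t-\nabla F(u_t)$. The descent lemma gives $\mathbb E\|\nabla F(u_\tau)\|^2\le2/T$, and $\|u_\tau\|\le T$. The distance $e_t$ from a batch iterate to $u_t$ satisfies
$$e_{t+1}\le2e_t+\|\nabla F_k(u_t)-\nabla F(u_t)\|.$$
Since $u_t$ is deterministic, the last term has second moment at most $1/B$. Hence $\mathbb Ee_\tau^2\le4^T/B\le4\bar\rho^{1/4}$. Apply Lemma V.3 to each device's part of $u_\tau$ and sum:
$$\mathbb E\|\hat w-u_\tau\|^2\le C\bar\rho^{1/4}+C\bar\rho T^2.$$
Smoothness now gives $\mathbb E\|\nabla F(\hat w)\|^2=O(1/T)$. ∎

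**Proof of Proposition V.2.** Take $B=\lceil\theta^{-4}\rceil$. On each batch, a random iterate of SGD with step $B^{-1/2}$ has error $O(\theta^2)$ by the descent lemma, and has norm at most $2\theta^{-2}$.

Round each device's part $y$ to a fixed set $\mathcal S$, with error at most $\theta^3\|y\|+\theta/\sqrt M$. Nets on dyadic shells give $|\mathcal S|\le(C/\theta^3)^p\log(CM/\theta)$. The total rounding error is at most $3\theta$.

With probability $1-\theta^2$, output a uniformly chosen rounded model. Otherwise, give every device an independent uniform element of $\mathcal S$. The error is $O(\theta^2)$ because $\|\nabla F\|\le1$. Each possible output of a coalition has probability at least $\theta^2|\mathcal S|^{-s}$, and one record changes that probability by at most $1/K$. Privacy follows from $K\epsilon\ge|\mathcal S|^s/\theta^2$, which the hypothesis ensures. ∎

## VI. Privacy Analysis: Matching Lower Bounds

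### A. Lower Bounds and Discussion

In this section, $\Lambda=\log(ndQ)$, $\delta\le n^{-3}$, and $N$ exceeds a sufficiently large absolute constant.

**Theorem VI.1.** *If $b\ge C\log N$ and $d\ge CN^2\Lambda^3$, every $(s,\epsilon,\delta)$-private $Q$-query algorithm has error at least $c/\log N$ on some dataset from $\mathcal F_{\rm nc}$.*

**Theorem VI.2.** *Let $q\in\{1,2\}$. If $\Lambda^6\le b\le N^2\Lambda^{-22}$ and $M\ge sN^2\Lambda^6$, every $(s,\epsilon,\delta)$-private $Q$-query algorithm has error at least $c\,\rho^{q/(2q+1)}\Lambda^{-4}$ on some dataset from $\mathcal F_q$.*

**Discussion.** Suppose $n$, $d$, $Q$ and $1/\delta$ are polynomial in $N$, and $\log^7N\le b\le N^{2-\Omega(1)}$. With enough devices, these bounds match Theorem V.1, up to constants for $\mathcal F_{\rm nc}$ and up to logarithms for $\mathcal F_q$.

In the non-convex setting of [1], squared gradient norm $\alpha$ requires
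$$N\ge\min\{e^{c/\alpha},\ c\sqrt{d/\Lambda^3}\}$$
once $b\ge C\log N$. Thus non-collusion removes the $\sqrt d$ sample requirement only at a cost exponential in $1/\alpha$. By Proposition V.2, the condition on $b$ cannot be weakened by more than a factor of order $\log\log N$.

### B. Concealing a Record

**Normalization.** Given $n'\in[N/2,N]$ records, repeat each $\lfloor1/\epsilon\rfloor$ times and pad with zero losses. This scales the objective by a factor in $[1/4,1]$. By group privacy, the resulting algorithm is $(s,1,3n'^{-3})$-private. We rename $n'$ as $n$ and keep $N$, $\rho$ and $\Lambda$ unchanged.

A *block* is a set of coordinates held by one coalition. From now on, the subscript $j$ denotes restriction to block $j$.

**Definition VI.3.** Let random data $X=(x_1,\dots,x_n)$ determine losses $f_1,\dots,f_n$ that all lie in the given class with probability at least $1-n^{-3}$. The family is *concealing* if, for each $i$, there are functions $f_l^{-i}$, $l\ne i$, determined by $X_{-i}=(x_l)_{l\ne i}$, with the following property. At any point chosen from $X_{-i}$ and independent randomness, all pairs $f_l,f_l^{-i}$ agree in value and gradient with probability at least $1-n^{-3}/Q$.

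**Lemma VI.4.** *Fix a concealing family, a record $i$ and a block $j$. Consider a test on $(X,w_j)$ that fires with probability at most $n^{-3}$ whenever $w_j$ is chosen from $X_{-i}$ and independent randomness. Then it fires on $(X,\hat w_j)$ with probability at most $10n^{-3}$.*

*Proof.* Replace $f_i$ by zero. Compare the run on this dataset with the run, using the same coins, in which each remaining $f_l$ is replaced by $f_l^{-i}$. The queries and output of the second run depend only on $X_{-i}$ and the coins. By a union bound over its queries, the two runs coincide except with probability $n^{-3}$.

The test therefore fires with probability at most $2n^{-3}$ when $f_i$ is zero. Apply privacy for each $X$ whose losses lie in the class. The original probability is at most $(2e+3+1)n^{-3}$. ∎

We will also use the implication
$$\langle w,v\rangle\le\tfrac12\|w\|\|v\|\quad\Longrightarrow\quad\|w-v\|^2\ge\tfrac34\|v\|^2.\tag{1}$$

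### C. Proof for Non-Convex Losses

The instance has $O(\log n)$ levels. At the first level, the records are strongly correlated. The correlation decreases geometrically until they are orthogonal. Stationarity forces a unit-length combination of records at every level, and at the last level this exposes individual records.

**Data.** Use blocks of $b'=\lceil24\log n\rceil$ coordinates. At least $d/(4b')$ disjoint such blocks exist. For a large constant $C_1$, set
$$L=\lceil\log_2n\rceil+1,\quad r=\sqrt{L+1},\quad J=\lceil C_1n\Lambda^2/b'\rceil,\quad D=nJb'.$$
Form levels $w^0,\dots,w^L\in\mathbb R^D$ from whole blocks and ignore the remaining coordinates. The hypothesis on $d$ permits this.

Let $\gamma_t=2^{-t}$ for $t<L$, $\gamma_L=0$, and $\Sigma_t=I_n+\gamma_t\mathbf1\mathbf1^\top$. Then
$$\Sigma_{t+1}\preceq\Sigma_t\preceq2\Sigma_{t+1}.\tag{2}$$
Draw independent matrices $X_t\in\mathbb R^{D\times n}$ with $X_t^\top X_t=\Sigma_t$ and columns $x_i^t$ as follows.

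- For $t<L$, take $X_t=O_t\Sigma_t^{1/2}$, where $O_t$ is a uniformly random orthonormal frame.
- At level $L$, each record owns $J$ separate blocks. Its column has independent entries $\pm(Jb')^{-1/2}$ on those blocks and zeros elsewhere.

Record $i$ consists of $x_i=(x_i^0,\dots,x_i^L)$.

**Losses.** Let $\mathcal A$ be the set of $a=(a^0,\dots,a^L)$ with $a^t\in\mathbb R_+^n$ and $(a^t)^\top\Sigma_ta^t\le1$. Write $Xa=(X_ta^t)_t$. With $\lambda_t=2^{-t/2}/8$, define
$$R(a)=\sum_{t\le L}\lambda_t\mathbf1^\top a^t-\sum_{t<L}(a^t)^\top\Sigma_{t+1}a^{t+1},$$
$$\Psi(w)=2\|w\|^2-\min_{a\in\mathcal A}\big\{2\|w-Xa\|^2+R(a)\big\}.\tag{3}$$

Let $\varphi(0)=0$ and $\varphi'(z)=4\min\{z,20r\}$. Let $\chi$ be a $C^2$ cutoff with values in $[0,1]$, equal to 1 on $[0,10r]$ and to 0 on $[20r,\infty)$, with $|\chi'|\le1/(5r)$ and $|\chi''|\le C/r^2$. Put
$$g_i(w)=\varphi(\|w\|)-\chi(\|w\|)\Psi(w)-\langle x_i^0,w^0\rangle,\qquad f_i(w)=\frac{g_i(rw)}{C_2r^2},$$
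and let $\bar g=\frac1n\sum_ig_i$. The next lemma is proved in the Appendix.

**Lemma VI.5.** *For a large constant $C_2$, the losses lie in $\mathcal F_{\rm nc}$ and form a concealing family. If $\|w\|\ge10r$, then $\|\nabla\bar g(w)\|>1$. Otherwise,*
$$\nabla\bar g(w)=4(w-Xa)-(\bar x^0,0,\dots,0),$$
*where $a$ is the minimizer in (3) and $\bar x^0=X_0\mathbf1/n$.*

**Lemma VI.6.** *If $\|\nabla\bar g(w)\|\le1/10$, then $w^L$ is within $1/40$ of a unit vector $X_La^L$ with $a^L\ge0$.*

*Proof.* Let $a$ be the minimizer and $u=4(w-Xa)$. By Lemma VI.5, $\|u^0-\bar x^0\|\le1/10$ and $\|u^t\|\le1/10$ for $t\ge1$. It remains to show that $\|X_ta^t\|=1$ for all $t$.

Suppose $t$ is the first level with $\|X_ta^t\|<1$. Every direction $z\ge0$ at that level is feasible, so optimality gives
$$\langle u^t,X_tz\rangle\le\langle\nabla_{a^t}R(a),z\rangle.$$
All coupling terms on the right are nonpositive.

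If $t=0$, choose $z=\mathbf1/n$. The right side is at most $1/8$. Since $\|\bar x^0\|\ge1$, the left side is at least $0.9$, a contradiction.

If $t\ge1$, choose $z=a^{t-1}$. Since $z^\top\Sigma_{t-1}z=1$, we have $\mathbf1^\top z\le2^{(t-1)/2}$. By (2), $z^\top\Sigma_tz\in[1/2,1]$. The right side is then at most $1/8-1/2$, and the left side is at least $-1/10$. This is again a contradiction. ∎

**Proof of Theorem VI.1.** For a last-level block $j$ owned by record $i$, let the test fire if
$$\langle\hat w_j,x^L_{i,j}\rangle>\tfrac12\|\hat w_j\|\|x^L_{i,j}\|.$$
For a vector independent of $x_i^L$, Hoeffding's inequality bounds this probability by $e^{-b'/8}\le n^{-3}$. By Lemma VI.4 and Markov's inequality, the probability that at least $J/2$ of the $nJ$ tests fire is at most $20n^{-2}$.

Suppose $\|\nabla\bar g(r\hat w)\|\le1/10$, and let $v$ be the unit vector from Lemma VI.6. By (1), the blocks that do not fire carry at most $\frac43\cdot40^{-2}<\frac12$ of $\|v\|^2$. Each block carries at most $1/J$, because $a_i^L\le1$. Hence at least $J/2$ tests fire.

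It follows that $\|\nabla F(\hat w)\|>1/(10C_2r)$ with probability at least $1/2$. Since $r^2=O(\log N)$, some realization of $X$ gives the stated error. ∎

### D. Proof for Convex Losses

Here every record contributes to some blocks that few other records use. Privacy prevents the output from following the records on those blocks. A concealed penalty then charges for the discrepancy.

**Data.** Set
$$G=\lceil\Lambda^4\rho^{-2q/(2q+1)}\rceil,\quad\alpha=G^{-1/2},\quad k=\lfloor N/G\rfloor,\quad J=\lfloor M/(sG)\rfloor,$$
$$\nu=1/\Lambda,\qquad t_0=\lfloor\sqrt b/\Lambda^2\rfloor,\qquad\eta=t_0/k.$$
The hypotheses imply $\eta\asymp\Lambda^2\rho^{1/(2q+1)}$, $1\le t_0\le k$, and $J\ge N^2\Lambda^6/(2G)$.

Use $G$ independent groups, each with $k$ records and its own $J$ blocks of dimension $b$. Thus $n=Gk$. Within a group, draw the following independently for each block $j$:
$$\pi_j\sim{\rm Beta}(\nu,1),\qquad h_j\sim\mathcal N(0,I_b/b),\qquad z_{ij}\sim\mathcal N(0,\nu I_b/b).$$
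Given $\pi_j$, each record is *active* in block $j$ independently with probability $\pi_j$. Set $y_{ij}=h_j+z_{ij}$ if it is active, and $y_{ij}=0$ otherwise. Let $x_i=J^{-1/2}(y_{ij})_j$. Write $X_g$ for the matrix of the records in group $g$, and $\bar x_g$ for their mean. Call a block *thin* if at most $t_0$ records are active in it.

**Losses.** Let $\beta=1/\alpha$ if $q=1$, and $\beta=1$ if $q=2$. Let $\phi(0)=0$, $\phi'(z)=\min\{\beta z,1\}$ and $\lambda=\alpha/\Lambda^2$. Define
$$H_g(v)=\min_{a\ge0,\ \mathbf1^\top a\le1}\big\{\phi(\|v-X_ga\|)+\lambda\mathbf1^\top a\big\}.\tag{4}$$
This infimal convolution is convex, 1-Lipschitz and $\beta$-smooth. With $w^g$ denoting the coordinates of group $g$, and $g(i)$ the group of record $i$, put
$$f_i(w)=\frac13\Big[\frac1G\sum_gH_g(w^g/\alpha)-\langle x_i,w^{g(i)}\rangle\Big].$$
Then $f_i\in\mathcal F_q$ whenever $\|x_i\|\le2$, and
$$3F(w)=\frac1G\sum_gF_g(w^g/\alpha),\qquad F_g(v)=H_g(v)-\alpha\langle\bar x_g,v\rangle.$$
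The next lemma is proved in the Appendix.

**Lemma VI.7.** *The family is concealing. Moreover, on an event $\mathcal E$ of probability at least $1-e^{-5\Lambda}$:*

1. *All $\|h_j\|\in[0.99,1.01]$, all $\|z_{ij}\|\le0.01$, and all entries of all $y_{ij}$ have magnitude at most $C\sqrt{\Lambda/b}$.*
2. *Every record is active in at least $c_1\nu\eta J$ thin blocks.*
3. *Every group has $\|\bar x_g\|^2\ge c\nu$.*

**Proof of Theorem VI.2.** *A good comparator.* On $\mathcal E$, take $w^g=\alpha\bar x_g/\Lambda$. Since $GJb\ge d/2$, all entries have magnitude at most $d^{-1/2}$, so $w\in W$. Choosing $a=\mathbf1/(k\Lambda)$ in (4) gives
$$3\min_WF\le(\lambda-c\alpha\nu)/\Lambda\le-c\alpha\Lambda^{-2}.\tag{5}$$

*The tests.* Fix a group and put $v=\hat w^g/\alpha$. If record $i$ is one of $t$ active records in block $j$, define
$$\zeta_{ij}=y_{ij}-\frac1{t-1+\nu}\sum_{l\ne i}y_{lj}.$$
The subtracted vector is the posterior mean of $h_j$ given the other records. Thus, given $X_{-i}$ and the activity of $i$, the vector $\zeta_{ij}$ is a centered Gaussian with covariance at most $2I_b/b$.

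Let test $(i,j)$ fire if $i$ is active and $\langle v_j,\zeta_{ij}\rangle>4\sqrt{\Lambda/b}\,\|v_j\|$. By the Gaussian tail bound and Lemma VI.4, it fires with probability at most $10n^{-3}$. By Markov's inequality, fewer than $c_1\nu\eta J/2$ tests fire in the group, except with probability
$$\frac{Ck}{n^3\nu\eta}\le\frac{C\Lambda}n\le C\Lambda^{-10}.\tag{6}$$

*Distance from the cone.* Assume $\mathcal E$ holds and this exception does not occur. Consider a thin block with $t\ge1$ active records and no firing test. Let $\bar y_j$ be the mean of its active vectors. The identity
$$\sum_{i\text{ active}}\zeta_{ij}=\frac{\nu t}{t-1+\nu}\,\bar y_j$$
has coefficient at least $\nu$. Therefore
$$\langle v_j,\bar y_j\rangle\le4\Lambda t_0\sqrt{\Lambda/b}\,\|v_j\|\le4\Lambda^{-1/2}\|v_j\|.$$

Let $a$ attain the minimum in (4), and set $e=v-X_ga$ and $A_j=\sum_{i\text{ active in }j}a_i$. Then $(X_ga)_j=J^{-1/2}A_jy'$, where $y'$ is a convex combination of the active vectors. On $\mathcal E$, we have $\|y'\|\ge0.98$ and $\|y'-\bar y_j\|\le0.02$. Hence (1) applies and gives $\|e_j\|\ge A_j/(2\sqrt J)$. Every record is active in at least $c_1\nu\eta J/2$ such blocks, so
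$$\|e\|\ge J^{-1/2}\sum_j\|e_j\|\ge\tfrac14c_1\nu\eta\,\mathbf1^\top a.\tag{7}$$

*The value of the output.* Everywhere on $\mathcal E$,
$$F_g(v)\ge\phi(\|e\|)-2\alpha\|e\|-4\alpha\mathbf1^\top a.$$
Also, $\phi(z)-\vartheta z\ge-\vartheta^2/(2\beta)$ for $0\le\vartheta\le1$. In particular, $F_g(v)\ge-5\alpha$ on $\mathcal E$.

When (7) holds, we obtain $F_g(v)\ge\phi(\|e\|)-\vartheta\|e\|$ with
$$\vartheta=\frac{C\alpha}{\nu\eta}\asymp\rho^{(q-1)/(2q+1)}\Lambda^{-3}.$$
For both values of $q$, we have $\vartheta\le1$ and $\vartheta^2/\beta\le C\alpha\Lambda^{-4}$. Together with (6), this gives $\mathbb E[F_g(v)\mid\mathcal E]\ge-C\alpha\Lambda^{-4}$.

Average over the groups and compare with (5). Some dataset in $\mathcal E$ has error at least $c\alpha\Lambda^{-2}\ge c\rho^{q/(2q+1)}\Lambda^{-4}$. ∎

## VII. Conclusion and Future Work

Limiting collusion makes the error of private VFL independent of the total model dimension. The resulting rate is polynomial for convex losses, with exponents $1/3$ and $2/5$, and only logarithmic for non-convex losses.

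Three questions remain open. Our upper bounds move training to the server, and we do not know whether they can be attained with scalar feedback and iterates held by the devices. Our lower bounds do not cover algorithms that inspect a full description of each loss. Finally, Theorem VI.2 needs about $sN^2$ devices, and the exact convex rate for fewer devices is undetermined.

## Appendix

### A. Preliminaries and Outline

Both constructions minimize a differentiable convex function $\mathcal J(a)$ over a compact convex set $\mathcal A$ of coefficients. Let $\mathcal A^-$ be the face on which the coefficients of record $i$ vanish. We define $f_l^{-i}$ by restricting the minimization to $\mathcal A^-$, so it depends only on $X_{-i}$.

Let $a^-$ be a minimizer on this face. Suppose a map $P:\mathcal A\to\mathcal A^-$ satisfies
$$\langle\nabla\mathcal J(a^-),a-Pa\rangle\ge0\quad\text{for all }a\in\mathcal A.\tag{8}$$
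Optimality on the face gives $\langle\nabla\mathcal J(a^-),Pa-a^-\rangle\ge0$. Adding the two inequalities shows that $a^-$ minimizes $\mathcal J$ on all of $\mathcal A$.

The two minimum values then agree. So do their gradients with respect to the query point, since the gradient of a differentiable minimum can be computed at any minimizer. It therefore suffices to verify (8) with high probability.

### B. Proof of Lemma VI.5

*Regularity.* By (2) and the Cauchy–Schwarz inequality,
$$|(a^t)^\top\Sigma_{t+1}a^{t+1}|\le\|X_ta^t\|\,\|X_{t+1}a^{t+1}\|.$$
The quadratic part of $R$ therefore has magnitude at most $\|Xa\|^2$. Hence $R(a)+\|Xa\|^2$ is convex, and it is nonnegative on $\mathcal A$.

Thus $\Psi(w)$ is the convex conjugate, evaluated at $4w$, of a 2-strongly convex function of $Xa$. It follows that $\Psi$ is 8-smooth, $\nabla\Psi=4Xa$ has norm at most $4r$, and $\Psi(0)=0$. The same holds for the minimum restricted to $\mathcal A^-$.

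On the support of the cutoff, $|\Psi|\le80r^2$. So $\chi\Psi$ is $20r$-Lipschitz and $C$-smooth. Each $g_i$ is therefore $Cr$-Lipschitz and $C$-smooth, with $g_i(0)=0$ and $g_i\ge-Cr^2$. This proves $f_i\in\mathcal F_{\rm nc}$.

If $\|w\|\ge10r$, then $\|\nabla\bar g(w)\|\ge40r-20r-\sqrt2>1$. Otherwise, the stated gradient formula follows from $\nabla\Psi=4Xa$.

*Concealment.* Only queries with $\|w\|<20r$ matter. Define
$$\kappa_t=\frac{\gamma_t}{1+(n-1)\gamma_t},\qquad\Delta_t=\mathbf e_i-\kappa_t\sum_{l\ne i}\mathbf e_l,\qquad(Pa)^t=a^t-a_i^t\Delta_t.$$
Then $\mathbf1^\top\Delta_t=1/(1+(n-1)\gamma_t)$. For every $l\ne i$,
$$(\Sigma_t\Delta_t)_l=0,\qquad(\Sigma_{t+1}\Delta_t)_l=-(\gamma_t-\gamma_{t+1})\mathbf1^\top\Delta_t\le0\quad(t<L).\tag{9}$$
The first identity shows that $X_t(Pa)^t$ is the orthogonal projection of $X_ta^t$ onto the span of the other columns. Since $Pa\ge0$, we have $Pa\in\mathcal A^-$.

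Let $u=4(w-Xa^-)$. This vector is determined by $w$ and $X_{-i}$, and $\|u\|\le84r$. The derivative of $\mathcal J$ at $a^-$ in direction $\Delta_t$ at level $t$ equals
$$\lambda_t\mathbf1^\top\Delta_t-\langle u^t,X_t\Delta_t\rangle-\Delta_t^\top\Sigma_t(a^-)^{t-1}-\Delta_t^\top\Sigma_{t+1}(a^-)^{t+1},$$
where nonexistent levels are omitted. By (9), the last two terms contribute nonnegative amounts. Thus (8) holds if $\langle u^t,X_t\Delta_t\rangle\le\lambda_t\mathbf1^\top\Delta_t$ for all $t$.

- For $t<L$, the threshold is at least $1/(16n)$. Given $X_{-i}$, the vector $X_t\Delta_t$ is uniform on a sphere of radius at most $\sqrt2$ in a subspace of dimension $D-n+1$.
- For $t=L$, the threshold is at least $1/(16\sqrt n)$. The vector is $x_i^L$, which consists of $D/n$ independent signs scaled to unit norm.

Spherical concentration and Hoeffding's inequality bound the total failure probability by $(L+1)\exp(-cD/(n^2r^2))$. Since $D\ge C_1n^2\Lambda^2$ and $r^2\le C\Lambda$, this is at most $n^{-3}/Q$ for large $C_1$. ∎

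### C. Proof of Lemma VI.7

*The event $\mathcal E$.* Item 1 follows from Gaussian concentration, the bound $b\ge\Lambda^6$, and a union bound.

For item 2, suppose $\pi_j\le\eta/2$. By Markov's inequality, fewer than $t_0$ other records are active with probability at least $1/2$. A given record is therefore active in block $j$, with that block thin, with probability at least
$$\frac12\int_0^{\eta/2}\nu\pi^\nu\,d\pi=\frac{\nu(\eta/2)^{1+\nu}}{2(1+\nu)}\ge c\nu\eta.$$
Here we used $\eta\ge1/N$ and $\nu\le1/\log N$.

For item 3, we have $\mathbb P(\pi_j\ge3/4)\ge c\nu$. So, with probability at least $c\nu$, half or more of the records are active in block $j$. Under item 1, each such block contributes at least $0.49^2/J$ to $\|\bar x_g\|^2$.

The blocks are independent and $\nu\eta J\ge N\Lambda^5/2$. Chernoff bounds and a union bound give items 2 and 3.

*Concealment.* Suppose $t$ records other than $i$ are active in block $j$. Given $X_{-i}$, record $i$ is active with probability $(t+\nu)/(k+\nu)$. If it is active, its vector is Gaussian with mean $\sum_{l\ne i}y_{lj}/(t+\nu)$ and covariance at most $2I_b/b$. The factors $t+\nu$ cancel in every block, so
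$$\mathbb E[x_i\mid X_{-i}]=\frac1{k+\nu}\sum_{l\ne i}x_l,$$
where the sum runs over the group $g$ of record $i$.

Set $\Delta=\mathbf e_i-\frac1{k+\nu}\sum_{l\ne i}\mathbf e_l$ and $Pa=a-a_i\Delta$. Then $\mathbf1^\top\Delta\ge1/k$ and $Pa\in\mathcal A^-$. Let $u$ be the gradient of $\phi(\|\cdot\|)$ at $v-X_ga^-$. It is determined by the query and $X_{-i}$, and $\|u\|\le1$. Condition (8) holds if
$$\big\langle u,\ x_i-\mathbb E[x_i\mid X_{-i}]\big\rangle\le\lambda/k.$$

Except with probability $e^{-5\Lambda}$, all $y_{lj}$ with $l\ne i$ have norm at most 2, and so do the conditional Gaussian means above. Given such an $X_{-i}$, the left side is a sum of independent centered terms, the $j$-th being sub-Gaussian with parameter $C\|u_j\|/\sqrt J$. It exceeds $\lambda/k$ with probability at most
$$\exp(-cJ\lambda^2/k^2)\le\exp(-c\Lambda^2).$$
The total failure probability is at most $n^{-3}/Q$. ∎
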